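# Multimaterial Dirichlet control of quasi-linear equations: an anomalous topological derivative and a degenerate relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Dirichlet control by piecewise constant functions with smooth interfaces for $-\operatorname{div}A(\nabla u)=f$ on a smooth bounded domain of $\mathbb R^d$, $d\ge2$. The field $A$ is isotropic, and for large gradients it approaches that of the $p$-Laplacian at a power rate, $1<p<\infty$.

If the equation is nondegenerate at the unperturbed state, we prove that the topological state derivative and the topological derivative exist, and we give an adjoint formula. Nondegeneracy is automatic when $A$ is smooth and elliptic at the origin. For $p\neq2$ the right normalisation is not the area of the inserted patch. A patch of diameter $\varepsilon$ has an effect of order $\varepsilon^{d\kappa/(1+\kappa)}$, where $-\kappa$ is the degree of the positive singular $p$-harmonic function of the half-space.

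We also determine the relaxation, without assuming nondegeneracy. For $p=2$ the state depends weak-$*$ continuously on the control. For $p\ne2$ every relaxed state can be approximated by changing any given design on a set of arbitrarily small measure.

## 1 Introduction

This paper concerns boundary control by piecewise constant functions when the state equation is quasi-linear. Fix a smooth bounded domain $\Omega\subset\mathbb R^d$, $d\ge 2$, with outer normal $n$, functions $f\in C^\infty(\overline\Omega)$ and $u_{\rm ref}\in L^\infty(\Omega)$, and distinct reals $\alpha_1,\dots,\alpha_M$, $M\ge2$. The task is to minimise
$$J(S)=\int_\Omega (u_S-u_{\rm ref})^2\,dx \tag{1.1}$$
over partitions $S=(S_1,\dots,S_M)$ of $\partial\Omega$ with smooth interfaces, where $u=u_S$ solves
$$-\operatorname{div}A(\nabla u)=f\ \text{ in }\Omega,\qquad u=\alpha_i\ \text{ on }S_i. \tag{1.2}$$
The assumptions on $A$ are (A1) and (A2) below. They cover $|\xi|^{p-2}\xi$, the field $(1+|\xi|^2)^{(p-2)/2}\xi$, and saturating laws with $p=2$.

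For the Laplacian, Sturm [1] found that replacing $\alpha_i$ by $\alpha_j$ on a small patch $\omega_\varepsilon$ at $x_0$ changes the cost by $|\omega_\varepsilon|(\alpha_j-\alpha_i)\partial_nz(x_0)$ to leading order, with $z$ the adjoint state. Three obstacles arise for nonlinear $A$.

- Discontinuous data cannot be treated by transposition.
- The patch creates gradients of size $1/\varepsilon$, so the equation cannot be linearised near it.
- For $p\neq2$ the coefficients of the linearised equation vanish or blow up at the interfaces.

Our first result (Theorems 3.4 and 3.5) says that, at a nondegenerate state,
$$J(S_\varepsilon)-J(S)=\varepsilon^{\gamma}\,c\,\operatorname{sgn}(\alpha_j-\alpha_i)\,|\alpha_j-\alpha_i|^{\frac d{1+\kappa}}\,\partial_nz(x_0)+o(\varepsilon^\gamma),\qquad \gamma=\frac{d\kappa}{1+\kappa}. \tag{1.3}$$
The constant $c>0$ comes from two half-space problems. We have $\gamma=d-1$ only for $p=2$.

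The exponent reflects a third length scale. The patch generates a $p$-harmonic field with gradient of size $\varepsilon^\kappa r^{-\kappa-1}$ at distance $r$. This gradient becomes of order one at $r=\ell\simeq\varepsilon^{\kappa/(1+\kappa)}$. Only beyond that distance is the perturbation governed by the linearised equation, which sees a dipole of strength $\ell^d$.

Our second result (Theorem 4.4) is global. For $p\ne2$ the pairs $(u_S,S)$ are dense in the product of the set of relaxed states and the set of all measurable partitions. Material costs therefore decouple from the tracking term. For $p=2$ the state is instead a weak-$*$ continuous function of the control.

The topological state derivative was introduced in [2]. Topological derivatives for quasi-linear equations were obtained by Amstutz and Bonnafé [3], Amstutz and Gangl [4], and Gangl and Sturm [5]. These works perturb the material law inside the domain, and the effect is proportional to the volume of the inclusion. We know of no earlier expansion for a patch in the Dirichlet datum of (1.2) with nonlinear $A$ around a nonconstant state.

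The exponent $\kappa$ comes from nonlinear potential theory [6, 7, 8]. The $p$-harmonic measure of a small ball in the boundary of a half-space is comparable to $\varepsilon^\kappa$ [8, 9]. This describes a perturbation of a constant state of the $p$-Laplacian, where the scale $\ell$ is absent.

The relaxation theorem rests on a phenomenon discovered by Wolff [10] and extended to $p<2$ by Lewis [11]: the limit at infinity of a periodic $p$-harmonic function can differ from its boundary mean. Llorente, Manfredi and Wu [12] used it to construct null sets of full $p$-harmonic measure for the half-plane. Akman, Lewis and Vogel [13] treated the disc. Iterating this discrepancy over many scales is the idea of those works. Our version applies to every smooth domain and to inhomogeneous operators, and it identifies the entire relaxation.

## 2 Bounded solutions of the quasi-linear Dirichlet problem

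Let $A(\xi)=a(|\xi|)\xi$ with $0<a\in C^\infty(0,\infty)$, and put $b(t)=ta'(t)/a(t)$. We assume that there are $p\in(1,\infty)$, $\mu\in\{0,1\}$, $\Lambda\ge1$ and $\eta\in(0,1)$ such that:

**(A1)** $\Lambda^{-1}(\mu+|\xi|)^{p-2}I\le DA(\xi)\le\Lambda(\mu+|\xi|)^{p-2}I$ for $\xi\neq0$, and $A\in C^\infty(\mathbb R^d)$ if $\mu=1$.

**(A2)** $|b(t)-(p-2)|\le\Lambda t^{-\eta}$ for $t\ge1$.

Then $\Lambda^{-2}\le1+b\le\Lambda^2$, and $t^{2-p}a(t)=a_\infty+O(t^{-\eta})$ as $t\to\infty$, with $a_\infty>0$. If $w$ is smooth and $\nabla w\ne0$, then
$$\operatorname{div}A(\nabla w)=a(|\nabla w|)\Big(\Delta w+b(|\nabla w|)\frac{D^2w\nabla w\cdot\nabla w}{|\nabla w|^2}\Big). \tag{2.1}$$

Solutions are continuous weak solutions in $W^{1,p}_{\rm loc}$. We write $H=\{y_d>0\}$, and $\simeq$ denotes two-sided bounds with positive constants. Three standard tools are used throughout.

**(T1) Comparison.** Let $w_1$ be a subsolution and $w_2$ a supersolution on an open set. If $\limsup(w_1-w_2)\le0$ at every boundary point, including infinity, then $w_1\le w_2$. This follows by testing with $(w_1-w_2-\sigma)^+$, $\sigma>0$. Constants may be added to solutions.

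**(T2) Regularity** [14, 15]. Bounded solutions satisfy $C^{1,\vartheta}$ estimates in the interior and up to smooth boundary portions on which they are constant. The estimates are uniform over fields obeying the inequalities in (A1) with any $\mu\in[0,1]$. If $\mu=1$, or where the gradient does not vanish, solutions are smooth up to such portions. For $g\in C^\infty(\partial\Omega)$ there is a unique solution $u_g\in C^1(\overline\Omega)$ with datum $g$.

**(T3) Strong comparison.** Let $w_1\le w_2$ be distinct solutions in a domain. Suppose that $\mu=1$ or that one of them has nonvanishing gradient. Then $w_1<w_2$. Their normal derivatives differ on smooth boundary portions where both equal the same constant and the same hypothesis holds. Indeed, near a point of first-order contact the difference solves a uniformly elliptic linear equation with smooth coefficients. For $p$-harmonic functions both conclusions also hold if one function is constant, by the strong maximum principle and Hopf's lemma.

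**Blow-ups.** Given $\bar x\in\partial\Omega$ and an orthonormal tangent frame, put
$$X_{\bar x}(y)=\exp_{\bar x}(y')-y_d\,n(\exp_{\bar x}y').$$
The *blow-up* of a solution $w$ with length $r$ and amplitude $N$ is $w(X_{\bar x}(ry))/N$. Up to a change of variables that tends smoothly to the identity as $r\to0$, it solves
$$-\operatorname{div}A_\lambda(\nabla\,\cdot)=r\lambda^{1-p}f,\qquad A_\lambda(\xi)=\lambda^{1-p}A(\lambda\xi),\qquad\lambda=N/r.$$
For $\lambda\ge1$, (T2) makes locally bounded blow-ups compact in $C^1_{\rm loc}$, up to boundary portions with constant data. As $r\to0$, their limits are $p$-harmonic if $\lambda\to\infty$, and solve $\operatorname{div}A(\nabla\,\cdot)=0$ if $\lambda=1$.

**Definition 2.1.** An *interface* is a compact smooth embedded hypersurface $\Sigma\subset\partial\Omega$ without boundary, possibly empty. For $d=2$ it is a finite set. A *step function* $g$ is constant on each component of $\partial\Omega\setminus\Sigma$. A *bounded solution* with datum $g$ is a bounded $u\in C(\overline\Omega\setminus\Sigma)$ that solves the equation and equals $g$ on $\partial\Omega\setminus\Sigma$.

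**Lemma 2.2.** Let $W$ be bounded and $p$-harmonic in $H$, and let it attain the constants $c_\pm$ continuously on $\{y_d=0,\ \pm y_1>0\}$. Then
$$W=\Theta:=c_++\frac{c_--c_+}{\pi}\arg(y_1+iy_d).$$
In particular, a bounded $p$-harmonic function vanishing on $\partial H\setminus\{0\}$ is zero.

*Proof.* By (2.1), $\Theta$ is $p$-harmonic. It is constant or has nonvanishing gradient. Suppose $\sigma=\sup(W-\Theta)>0$ and take a maximising sequence. Dilations and translations along the edge $\{y_1=y_d=0\}$ preserve $\Theta$. Use them to move the sequence to the unit half-circle of the $(y_1,y_d)$-plane.

By (T2), the transformed functions subconverge to a solution $W_\infty\le\Theta+\sigma$ with boundary values $c_\pm$. Equality holds at a point of the half-circle, necessarily an interior one. By (T3), $W_\infty=\Theta+\sigma$, which contradicts the boundary values. Apply the same argument to $-W$. ∎

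**Theorem 2.3.** Let $g$ be a step function with interface $\Sigma$.

(a) Let $u$ be a bounded solution, let $\bar x_k\in\Sigma$ converge, and let $r_k\to0$. In frames with $e_1$ normal to $\Sigma$, the blow-ups at $\bar x_k$ with length $r_k$ and amplitude $1$ converge to $\Theta$ in $C^1_{\rm loc}$ off the edge. Here $c_\pm$ are the adjacent values of $g$. In particular $|\nabla u|\simeq\operatorname{dist}(\cdot,\Sigma)^{-1}$ near points where $g$ jumps.

(b) There is exactly one bounded solution $u_g$. It remains unique if the boundary condition is dropped at finitely many further points.

(c) If $g'$ is smooth, or is a step function with the same interface, then $\inf(g-g')\le u_g-u_{g'}\le\sup(g-g')$.

*Proof.* ad (a): Lemma 2.2 identifies every subsequential limit.

ad (b): Choose smooth $g_k$ with values in $[\min g,\max g]$ that equal $g$ at distance greater than $1/k$ from $\Sigma$. By (T1), $u_0+\min g\le u_{g_k}\le u_0+\max g$. By (T2), a subsequence converges to a bounded solution.

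By (a), the difference of two bounded solutions tends to zero at $\Sigma$, so (T1) gives uniqueness. At an additional exceptional point, Lemma 2.2 shows that all blow-up limits equal the surrounding constant. The solution is therefore continuous there.

ad (c): By (a), the cluster values of $u_g-u_{g'}$ at $\Sigma$ obey the stated bounds. Apply (T1). ∎

We quote the following result from [7, Theorem B] and [8, Theorems 1.1 and 1.2].

**Theorem 2.4.** There are $\kappa=\kappa(p,d)>0$ and a positive $p$-harmonic function $\Phi$ in $H$ that is homogeneous of degree $-\kappa$ and vanishes on $\partial H\setminus\{0\}$. We have $\kappa(2,d)=d-1$, and
$$\kappa\ge\frac{d-1}{p-1}>d-1\quad(p<2),\qquad \kappa\le\max\Big\{\frac{d-1}{p-1},\frac{p+d-3}{2p-3}\Big\}<d-1\quad(p>2).$$

Fix such a $\Phi$. For $p=2$ we take the Poisson kernel $P_0=2y_d/(|\mathbb S^{d-1}||y|^d)$. Euler's identity and Hopf's lemma give
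$$\Phi\simeq y_d|y|^{-\kappa-1},\qquad|\nabla\Phi|\simeq|y|^{-\kappa-1},$$
so $\Phi$ is smooth in $\overline H\setminus\{0\}$. If functions vanishing on $\partial H$ converge in $C^1$ near a closed hemisphere, then their quotients by $\Phi$ converge uniformly on it.

The next proof follows the blow-down method of Tolksdorf [6].

**Lemma 2.5.** Let $\emptyset\ne\omega\subset\mathbb R^{d-1}$ be smooth, bounded and open. There is exactly one bounded $p$-harmonic $W_\omega$ in $H$ with datum $\mathbf 1_\omega$ off $\partial\omega$. Moreover $W_\omega/\Phi\to c_\omega\in(0,\infty)$ uniformly as $|y|\to\infty$.

*Proof.* Existence follows from (T2) by exhausting $H$ with smooth bounded domains. By Lemma 2.2, every bounded solution tends to zero at infinity and has the blow-up limit $\Theta$ at $\partial\omega$. Hence (T1) gives uniqueness and $0\le W_\omega\le1$.

For large $R$, let $k^-(R)$ and $k^+(R)$ be the infimum and supremum of $W_\omega/\Phi$ on $|y|=R$. They are positive and finite. By (T1), $k^-(R)\Phi\le W_\omega\le k^+(R)\Phi$ for $|y|\ge R$. Thus $k^\pm(R)$ converge monotonically to numbers $0<k^-\le k^+$.

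A subsequence of $R^\kappa W_\omega(R\,\cdot)$ converges to a $p$-harmonic $W_\infty\le k^+\Phi$. On the unit hemisphere, $W_\infty/\Phi$ has supremum $k^+$ and infimum $k^-$. By (T3), $W_\infty=k^+\Phi$, so $k^-=k^+$. ∎

## 3 The quasi-linear Dirichlet control problem as a topology optimisation problem

**Definition 3.1.** A *regular design* is a tuple $S$ of disjoint open sets $S_i\subset\partial\Omega$ such that $\Sigma=\partial\Omega\setminus\bigcup_iS_i$ is an interface with different materials on its two sides. Its state $u_S$ is the bounded solution with datum $\sum_i\alpha_i\mathbf 1_{S_i}$. The state is *nondegenerate* if $\mu=1$, or if $\nabla u_S\ne0$ on $\overline\Omega\setminus\Sigma$.

Fix a regular design $S$ and a point $x_0\in S_i$. Write $u=u_S$ and $B=DA(\nabla u)$. Near $x_0$ we use the coordinates $y$ given by $X=X_{x_0}$. After a rigid motion, $X(y)=y+O(|y|^2)$. Put
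$$D_r=X(\{y\in H:|y|<r\}),\qquad\Gamma_r=X(\{y\in H:|y|=r\}).$$

### The linearised equation

For a nondegenerate state, let $\mathcal H$ be the completion of $C_c^\infty(\Omega)$ in the norm $(\int_\Omega B\nabla z\cdot\nabla z)^{1/2}$.

**Lemma 3.2.** Let $u$ be nondegenerate.

(a) For each $\varphi\in L^\infty(\Omega)$ there is a unique $z_\varphi\in\mathcal H$ with
$$\int_\Omega B\nabla z_\varphi\cdot\nabla\psi\,dx=\int_\Omega\varphi\psi\,dx\qquad\text{for all }\psi\in\mathcal H. \tag{3.1}$$
It belongs to $C^1(\overline\Omega\setminus\Sigma)$.

(b) Let $U\in C^1(\overline\Omega\setminus(\Sigma\cup\{x_0\}))$ solve $\operatorname{div}(B\nabla U)=0$, vanish on the boundary, and be bounded outside every $D_r$. Let $\chi$ be a smooth cutoff that equals $1$ near $x_0$ and $0$ near $\Sigma$. Then $(1-\chi)U\in\mathcal H$.

*Proof.* ad (a): Away from $\Sigma$, the matrix $B$ is smooth and uniformly elliptic. Near $\Sigma$, Theorem 2.3(a) gives $B\simeq\operatorname{dist}(\cdot,\Sigma)^{2-p}I$. Thus $B\ge c\operatorname{dist}(\cdot,\partial\Omega)^{\max\{2-p,0\}}I$. The exponent is less than $1$, so the weighted Hardy inequality embeds $\mathcal H$ in $L^2(\Omega)$. Apply the Lax–Milgram lemma and local elliptic regularity.

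ad (b): Choose $r$ with $\chi=1$ on $D_{2r}$. Put $\Omega'=\Omega\setminus\overline{D_r}$ and $\Omega_k=\{x\in\Omega':\operatorname{dist}(x,\Sigma)>1/k\}$. Let $U_k$ solve the linear equation in $\Omega_k$ with $U_k-\chi U\in H_0^1(\Omega_k)$. These functions are uniformly bounded, and their energies do not exceed that of $\chi U$ on $\Omega'$. A subsequence converges to a bounded solution $\tilde U$ with $(1-\chi)\tilde U\in\mathcal H$ and $\tilde U=U$ on $\partial\Omega'\setminus\Sigma$.

Suppose that $w=\pm(U-\tilde U)$ has a positive supremum. By the strong maximum principle, a maximising sequence $x_k$ approaches $\Sigma$. Blow up at the nearest points of $\Sigma$, with length $r_k=\operatorname{dist}(x_k,\Sigma)$. By Theorem 2.3(a) and (A2), the rescaled matrices $r_k^{p-2}B$ converge locally uniformly off the edge to a continuous positive definite matrix field. By the De Giorgi–Nash estimates, the blow-ups of $w$ subconverge to a solution of the limiting equation. This solution vanishes on $\partial H$ off the edge and attains a positive interior maximum, which is impossible. Hence $U=\tilde U$. ∎

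### Topological perturbation and topological state derivative

Let $j\neq i$, let $\omega$ be as in Lemma 2.5, and put $\omega_\varepsilon=\exp_{x_0}(\varepsilon\omega)$. The design $S_\varepsilon$ is obtained by replacing $S_i$ with $S_i\setminus\overline{\omega_\varepsilon}$ and $S_j$ with $S_j\cup\omega_\varepsilon$. We write $u_\varepsilon=u_{S_\varepsilon}$ and
$$\delta=\alpha_j-\alpha_i,\qquad\beta=-\operatorname{sgn}(\delta)\,\partial_nu(x_0),\qquad\gamma=\frac{d\kappa}{1+\kappa}.$$

**Definition 3.3.** The *topological state derivative* and the *topological derivative* are
$$U^{ij}_{x_0}=\lim_{\varepsilon\searrow0}\frac{u_\varepsilon-u}{\varepsilon^\gamma},\qquad D^{ij}J(S)(x_0)=\lim_{\varepsilon\searrow0}\frac{J(S_\varepsilon)-J(S)}{\varepsilon^\gamma}.$$

The intermediate scale is described by the problem
$$\begin{aligned}&\operatorname{div}A(\nabla V)=0\ \text{ in }H,&&V=0\ \text{ on }\partial H\setminus\{0\},\\ &V/\Phi\to1\ \text{ as }y\to0,&&V-\beta y_d\to0\ \text{ as }|y|\to\infty.\end{aligned} \tag{3.2}$$
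Let $B_0=DA(\beta e_d)$. The half-space Poisson kernel of $\operatorname{div}(B_0\nabla\,\cdot)$ is
$$P(y)=P_0\big(y',\,y_d/\sqrt{1+b(|\beta|)}\big),$$
where $b(0)=0$ if $\mu=1$. It satisfies $P\simeq y_d|y|^{-d}$ and $|\nabla P|\simeq|y|^{-d}$.

**Theorem 3.4 (topological state derivative).**

(a) Suppose that $\mu=1$ or $\beta\ne0$. Then (3.2) has exactly one solution, and there is $m(\beta)>0$ such that
$$V=\beta y_d+m(\beta)P+o(|y|^{1-d})\qquad\text{as }|y|\to\infty.$$
Moreover $\|u_\varepsilon-u\|_{L^1(\Omega)}\simeq\varepsilon^\gamma$.

(b) Suppose that $u$ is nondegenerate. Then $U^{ij}_{x_0}$ exists as a strong limit in $L^q(\Omega)$ for $1\le q<1+1/\max\{\kappa,d-1\}$. It is characterised by
$$\int_\Omega U^{ij}_{x_0}\varphi\,dx=-\operatorname{sgn}(\delta)\,(c_\omega|\delta|)^{\frac d{1+\kappa}}\,m(\beta)\,(B\nabla z_\varphi\cdot n)(x_0)\qquad\text{for all }\varphi\in L^\infty(\Omega). \tag{3.3}$$

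*Proof.* Since $A$ is odd and constants may be added, we assume $\delta>0$ and $\alpha_i=0$. Near $x_0$ the state is smooth and $u=\beta y_d+O(|y|^2)$. Put
$$v=u_\varepsilon-u,\qquad\ell=(c_\omega\delta\varepsilon^\kappa)^{\frac1{1+\kappa}},\qquad\Phi_\ell=\ell\,\Phi(y/\ell)=c_\omega\delta\,\Phi(y/\varepsilon).$$
Then $\varepsilon\ll\ell\ll1$ and $\ell^d=(c_\omega\delta)^{d/(1+\kappa)}\varepsilon^\gamma$. Derivatives of functions on $\Omega$ are taken in $x$, and constants are independent of small $\varepsilon$.

By Theorem 2.3, $v\to0$ at $\Sigma$. That theorem and (T1) give, for a small fixed $r_0$,
$$0\le v\le\delta,\qquad\sup_{\Omega\setminus D_r}v=\sup_{\Gamma_r}v\quad\text{for }C\varepsilon\le r\le r_0. \tag{3.4}$$

ad (a): *Step 1: the scale $\varepsilon$.* By (3.4) and Lemma 2.5, $u_\varepsilon(X(\varepsilon\,\cdot))/\delta\to W_\omega$ in $C^1_{\rm loc}(\overline H\setminus\partial\omega)$. Hence for each $\sigma\in(0,\frac14]$ there is $R_\sigma$ such that, for small $\varepsilon$,
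$$(1-\sigma)\Phi_\ell\le u_\varepsilon\le(1+\sigma)\Phi_\ell\qquad\text{on }\Gamma_{R_\sigma\varepsilon}. \tag{3.5}$$

*Step 2: from $\varepsilon$ to $\ell$.* Write $t=|y|/\ell$. Then $|\nabla\Phi_\ell|\simeq t^{-\kappa-1}$ and $|D^2\Phi_\ell|\le C\ell^{-1}t^{-\kappa-2}$. Let $\psi=\ell\,h(\Phi_\ell/\ell)$ with $\frac12\le h'\le2$. For small $t$, formula (2.1) gives
$$\frac{\operatorname{div}A(\nabla\psi)+f}{a(|\nabla\psi|)}=\frac1\ell\Big[\big(1+b(|\nabla\psi|)\big)\,h''\,|\nabla\Phi_\ell|^2+O(t^{\eta-\kappa-2})\Big]. \tag{3.6}$$
Indeed, $\Phi$ is $p$-harmonic in $y$, and there are three errors:

- the change of coordinates contributes $O(t^{-\kappa-1})$;
- replacing $b$ by $p-2$ contributes $O(\ell^{-1}t^{(\kappa+1)\eta-\kappa-2})$, by (A2);
- the source contributes $|f|/a\le Ct^{(\kappa+1)(p-2)}\le Ct^{-\kappa-1}$.

Choose
$$h_\pm(0)=0,\qquad h_\pm'(s)=1\pm\sigma\pm\sigma(1+s)^{-\eta/(2\kappa)}.$$
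Since $\Phi_\ell/\ell\le Ct^{-\kappa}$, we have $\mp h_\pm''(\Phi_\ell/\ell)\,|\nabla\Phi_\ell|^2\ge c\sigma t^{\eta/2-\kappa-2}$. This dominates the error in (3.6) for $t\le\rho_\sigma$, with $\rho_\sigma\in(0,1)$ independent of $\varepsilon$. In that region $h_+$ gives a supersolution and $h_-$ a subsolution.

Put $N_\sigma=\sup_{\Gamma_{\rho_\sigma\ell}}|u_\varepsilon|$. From (3.5) and (T1),
$$(1-2\sigma)\Phi_\ell-N_\sigma\le u_\varepsilon\le(1+2\sigma)\Phi_\ell+N_\sigma\qquad\text{in }D_{\rho_\sigma\ell}\setminus D_{R_\sigma\varepsilon}. \tag{3.7}$$

We claim that $N_\sigma\le C_\sigma\ell$. Otherwise $N_\sigma/\ell\to\infty$ along a sequence. By (3.4) and (3.7), the blow-ups $u_\varepsilon(X(\ell\,\cdot))/N_\sigma$ are bounded in modulus by $1+o(1)$, locally in $\overline H\setminus\{0\}$. A limit is bounded and $p$-harmonic, vanishes on $\partial H\setminus\{0\}$, and has modulus $1$ somewhere on $|y|=\rho_\sigma$. This contradicts Lemma 2.2.

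Taking $\sigma=\frac14$, we obtain
$$v\le C\min\{1,\ell^{1+\kappa}|y|^{-\kappa}\}\ \text{ in }D_\ell,\qquad v\le C\ell\ \text{ in }\Omega\setminus D_\ell. \tag{3.8}$$

*Step 3: from $\ell$ to $1$.* For $\ell\le r\le r_0$, the blow-ups of $u_\varepsilon$ and $u$ with length and amplitude $r$ are bounded in $C^{1,\vartheta}$ on $\{\frac12\le|y|\le2\}$. Their difference is $O(\ell/r)$. By interpolation, $|\nabla v|$ is small there when $r\ge R\ell$ and $R$ is large. For small $r_0$, the equation
$$\operatorname{div}(B_\varepsilon\nabla v)=0,\qquad B_\varepsilon=\int_0^1DA(\nabla u+s\nabla v)\,ds,$$
therefore has uniformly elliptic coefficients that are uniformly Hölder continuous on the scale $r$. Schauder estimates give
$$\sup_{\Gamma_r}|\nabla v|\le\frac Cr\sup_{D_{2r}\setminus D_{r/2}}v\qquad\text{for }R\ell\le r\le r_0. \tag{3.9}$$
By (3.8) and (3.9), $v\le Cy_d/R$ on $\Gamma_{R\ell}$. Hence $v\le\frac12kP$ there, where $k=C_1R^{d-1}\ell^d$ and $C_1$ does not depend on $R$ or $r_0$.

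On $D_{r_0}\setminus D_{R\ell}$ consider $\psi=u+k'h(P)$, with $0<k'\le k$ and $\frac12\le h'\le2$. We have $|\nabla\psi-\nabla u|\le Ck'|y|^{-d}\le C/R$, and so $DA(\nabla\psi)=B_0+O(|y|+k|y|^{-d})$. Subtracting the equation for $u$ and using the equation for $P$, we find
$$\operatorname{div}A(\nabla\psi)+f=k'\Big[h''(P)\,DA(\nabla\psi)\nabla P\cdot\nabla P+O\big(|y|^{-d}+k|y|^{-2d-1}\big)\Big].$$
The first term determines the sign provided that
$$|h''(P)|\ge C\big(|y|^d+k/|y|\big). \tag{3.10}$$

Put $\tau=(R\ell)^{1-d}$ and $\nu=1/(2d-2)$. In the region considered,
$$P\le C\tau,\qquad |y|^d\le Cr_0^{1/2}(1+P)^{-1-\nu},\qquad k/|y|\le C_1/(R\tau).$$
Define
$$\tilde h_\pm(0)=0,\qquad\tilde h_\pm'(0)=1,\qquad\tilde h_\pm''(s)=\mp c_1\big((1+s)^{-1-\nu}+\tau^{-1}\big).$$
A small $c_1>0$, independent of $R$, $r_0$ and $\varepsilon$, ensures $\frac12\le\tilde h'_\pm\le2$ on the range of $P$. Now fix $r_0$ small and $R$ large so that (3.10) holds. Then $\tilde h_+$ gives a supersolution and $\tilde h_-$ a subsolution. In particular,
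$$v\le2kP+N\quad\text{in }D_{r_0}\setminus D_{R\ell},\qquad N=\sup_{\Gamma_{r_0}}v.$$

Suppose that $N/\ell^d\to\infty$ along a sequence. This bound and (3.4) give $0\le v/N\le1+o(1)$ on $D_{2r_0}\setminus D_{r_0/2}$. A limit of $v/N$ solves $\operatorname{div}(B\nabla\,\cdot)=0$ there, vanishes on $\partial\Omega$, and attains the maximum $1$ on $\Gamma_{r_0}$. This is impossible, so $N\le C\ell^d$. With (3.4), (3.8) and (3.9) we conclude that
$$v\le C\ell^d|x-x_0|^{1-d}\ \text{ in }\Omega\setminus D_\ell,\qquad|\nabla v|\le C\ell^d|y|^{-d}\ \text{ in }D_{r_0}\setminus D_{R\ell}. \tag{3.11}$$

*Step 4: the scale $\ell$.* The functions $u_\varepsilon(X(\ell\,\cdot))/\ell$ subconverge in $C^1_{\rm loc}(\overline H\setminus\{0\})$ to a solution $V$ of $\operatorname{div}A(\nabla V)=0$ with zero boundary values.

Since $\sigma$ is arbitrary in (3.7), $V-\Phi=o(|y|^{-\kappa})$ at the origin. By (T2), $r^\kappa V(r\,\cdot)\to\Phi$ in $C^1_{\rm loc}$ as $r\to0$, so $V/\Phi\to1$. By (3.11), $Z=V-\beta y_d$ satisfies
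$$0\le Z\le C|y|^{1-d},\qquad|\nabla Z|\le C|y|^{-d}\qquad\text{for }|y|\ge R. \tag{3.12}$$
Thus $V$ solves (3.2).

Let $V'$ be another solution and let $s>1$. The function $V^s=sV(\cdot/s)$ solves the same equation. It satisfies $V^s/\Phi\to s^{1+\kappa}>1$ at the origin and $V^s-V'\to0$ at infinity. By (T1), $V^s\ge V'$. Letting $s\to1$ and exchanging the roles of $V$ and $V'$ proves uniqueness. Hence the whole family converges.

We have $Z\ge0$ in $H$ and $Z\not\equiv0$. By (T3), $Z\ge cy_d$ on $|y|=R$. Therefore $v\ge2k'P$ on $\Gamma_{R\ell}$ for $k'=c'\ell^d$ with $c'$ small. The subsolution of Step 3, lowered by a constant, yields
$$v\ge c\,\ell^d(P-C)\qquad\text{in }D_{r_0}\setminus D_{R\ell}. \tag{3.13}$$
In particular $\|v\|_{L^1}\ge c\ell^d$, and $Z\ge cP$ for $|y|\ge R$.

For $q$ in the range stated in (b), estimate (3.8) gives
$$\ell^{-dq}\int_{D_\ell}v^q\,dx\le C\big(\varepsilon^d\ell^{-dq}+\ell^{d+q-dq}\big)|\log\varepsilon|\to0. \tag{3.14}$$
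Together with (3.11), this proves $\|v\|_{L^1}\simeq\ell^d$.

*Step 5: the constant $m(\beta)$.* For a symmetric matrix field $Q$, set
$$\mathcal F_Q(w,z;\chi)=\int(z\,Q\nabla w-w\,Q\nabla z)\cdot\nabla\chi=\int Q\nabla w\cdot\nabla(\chi z)-\int Q\nabla z\cdot\nabla(\chi w). \tag{3.15}$$
The first expression is the definition. We use the second whenever its integrals converge.

Let $\zeta$ be a cutoff with $\zeta=1$ for $|y|\le1$ and $\zeta=0$ for $|y|\ge2$. Put $\zeta_T=\zeta(\cdot/T)$ and
$$m_T=\frac{\mathcal F_{B_0}(Z,y_d;\zeta_T)}{B_0e_d\cdot e_d}.$$
For $|y|\ge R$, the divergence-free field $A(\nabla V)-A(\beta e_d)$ equals $B_0\nabla Z+O(|\nabla Z|^2)$. Apply (3.15) with $\chi=\zeta_{T'}-\zeta_T$, $T'>T\ge R$. By (3.12), $|m_{T'}-m_T|\le CT^{-d}$. So $m_T$ has a limit $m$.

The functions $T^{d-1}Z(T\,\cdot)$ are locally bounded in $W^{1,\infty}$ as $T\to\infty$. Each limit solves $\operatorname{div}(B_0\nabla\,\cdot)=0$, vanishes on $\partial H\setminus\{0\}$, and is bounded by $C|y|^{1-d}$. A linear change of variables, odd reflection and expansion in spherical harmonics show that it is a multiple of $P$. Green's formula gives $\mathcal F_{B_0}(P,y_d;\zeta)=B_0e_d\cdot e_d$, so the multiple is $m$. Finally $m>0$, because $Z\ge cP$. This proves (a).

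ad (b): By (3.8), (T2) and nondegeneracy, $B_\varepsilon\to B$ in a Hölder norm on compact subsets of $\overline\Omega\setminus(\Sigma\cup\{x_0\})$. By (3.11) and Schauder estimates, $v/\ell^d$ subconverges in $C^1$ on these sets to a function $U$ as in Lemma 3.2(b). By (3.11), (3.14) and dominated convergence, it also converges in $L^q(\Omega)$.

Let $z=z_\varphi$, and let $\chi$ be a cutoff supported in $\{|y|<r_0\}$ that equals $1$ near $x_0$. By Lemma 3.2(b), $(1-\chi)U$ is admissible in (3.1), and $U$ has finite energy on the support of $1-\chi$. Approximating $z$ by test functions gives $\int B\nabla U\cdot\nabla((1-\chi)z)=0$. Thus (3.15), applied with $1-\chi$, yields
$$\mathcal F_B(U,z;\chi)=\int_\Omega\varphi(1-\chi)U\,dx. \tag{3.16}$$

Next apply (3.15) to $v$, $z$ and $\chi_T=\chi-\zeta_T(y/\ell)$, with $T\ge R$. On the support of $\chi_T$, the divergence-free field $A(\nabla u_\varepsilon)-A(\nabla u)$ equals $B\nabla v+O(|\nabla v|^2)$. Also $|\nabla(\chi_Tz)|\le C$, since $|z|\le C|y|$. By (3.11),
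$$\mathcal F_B(v,z;\chi_T)=-\int_\Omega\varphi\chi_Tv\,dx+O(\ell^dT^{-d}). \tag{3.17}$$
Step 4 and the $C^1$ regularity of $z$ give
$$\ell^{-d}\mathcal F_B\big(v,z;\zeta_T(y/\ell)\big)\to\partial_dz(x_0)\,\mathcal F_{B_0}(Z,y_d;\zeta_T)=-m_T\,(B\nabla z\cdot n)(x_0).$$
Divide (3.17) by $\ell^d$, let $\varepsilon\to0$, and use (3.16). Then let $T\to\infty$. The result is
$$\int_\Omega U\varphi\,dx=-m(\beta)\,(B\nabla z_\varphi\cdot n)(x_0).$$
This determines $U$, so the whole family converges and (3.3) follows. ∎

### Main result on the topological derivative

**Theorem 3.5.** Let $S$ be a regular design with nondegenerate state $u$, let $x_0\in S_i$, and let $j\ne i$. Let $z\in\mathcal H$ solve the adjoint equation
$$\int_\Omega DA(\nabla u)\nabla z\cdot\nabla\psi\,dx=-2\int_\Omega(u-u_{\rm ref})\psi\,dx\qquad\text{for all }\psi\in\mathcal H.$$
Then
$$D^{ij}J(S)(x_0)=\operatorname{sgn}(\delta)\,(c_\omega|\delta|)^{\frac d{1+\kappa}}\,m(\beta)\,\big(DA(\nabla u)\nabla z\cdot n\big)(x_0). \tag{3.18}$$
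The classical quotient $(J(S_\varepsilon)-J(S))/|\omega_\varepsilon|$ tends to $0$ if $p<2$. Its modulus tends to $\infty$ if $p>2$ and $\partial_nz(x_0)\ne0$.

*Proof.* With $v=u_\varepsilon-u$ we have $J(S_\varepsilon)-J(S)=2\int(u-u_{\rm ref})v+\int v^2$. Take $q>1$ as in Theorem 3.4(b). Since $|v|\le|\delta|$ and $v\to0$ in $L^1$,
$$\varepsilon^{-\gamma}\int_\Omega v^2\,dx\le\|\varepsilon^{-\gamma}v\|_{L^q}\|v\|_{L^{q'}}\to0.$$
Now use (3.3) with $\varphi=-2(u-u_{\rm ref})$. For the last assertions, note that $|\omega_\varepsilon|\simeq\varepsilon^{d-1}$ and $\gamma-(d-1)=(\kappa-d+1)/(1+\kappa)$, and apply Theorem 2.4. ∎

Since $z$ vanishes on the boundary, $B\nabla z\cdot n=(Bn\cdot n)\partial_nz$ at $x_0$. This gives (1.3). In particular, $D^{ij}J$ has the sign of $(\alpha_j-\alpha_i)\partial_nz(x_0)$. One linear adjoint solve thus identifies the material changes with negative derivative, without computing $c_\omega$ or $m(\beta)$.

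## 4 Relaxation

No nondegeneracy is assumed in this section. Define the set of *relaxed states*
$$\mathcal U=\overline{\{u_g:\ g\in C^\infty(\partial\Omega),\ \min_i\alpha_i\le g\le\max_i\alpha_i\}}^{\,L^2(\Omega)}.$$
It is compact by (T1) and (T2). By the construction in Theorem 2.3(b), it contains every $u_S$.

### 4.1 Stripes

For $0<s<\frac14$ put $Y_s=(-\frac s2,\frac s2)+\mathbb Z$. The lower bound below follows [13, Section 3.1].

**Lemma 4.1.** There is exactly one bounded $p$-harmonic $w_s$ in $H$ with datum $\mathbf 1_{Y_s}(y_1)$ off the jumps. It converges uniformly to a constant $e(s)$ as $y_d\to\infty$, and $e(s)\simeq s^{\kappa(p,2)}$ as $s\to0$.

*Proof.* We first note a periodic comparison principle. Let $D$ be an open subset of the upper half-plane, $1$-periodic in $y_1$. Let $w_1,w_2$ be a bounded periodic subsolution and supersolution with $|\nabla w_i|\le C/y_2$. Assume that $\limsup(w_1-w_2)\le0$ at all finite boundary points. Then $w_1\le w_2$.

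To see this, test over one period with $(w_1-w_2-\sigma)^+\zeta(y_2/T)$, where $\zeta$ is a cutoff. The term containing $\zeta'$ is $O(T^{1-p})$. As $T\to\infty$, strict monotonicity gives $\nabla(w_1-w_2-\sigma)^+=0$, and the claim follows.

A solution with values in $[0,1]$ exists by exhaustion. Fix $K\ge1$, and let $w_1,w_2$ be the supremum and infimum of all solutions bounded by $K$. They depend only on $(y_1,y_d)$, are periodic, and satisfy $|\nabla w_i|\le C/y_d$. They are a subsolution and a supersolution [16, Chapter 7]. Their difference tends to zero at the boundary, by (T2) away from the jumps and by Lemma 2.2 at the jumps. Hence $w_1=w_2$. This proves uniqueness and reduces the lemma to $d=2$.

By periodic comparison, the maximum of $w_s$ on $\{y_2=T\}$ is nonincreasing in $T$ and the minimum is nondecreasing. They differ by at most $C/T$, so $e(s)$ exists.

Let $W=W_{(-1/2,1/2)}$ and $\kappa=\kappa(p,2)$. By (T1) and Lemma 2.2, $w_s\ge W(\cdot/s)$. Lemma 2.5 and periodicity give $e(s)\ge\min_{y_2=1}w_s\ge cs^\kappa$.

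For the upper bound, put $N=\max_{|y|=1/4}w_s$. Periodic comparison gives $w_s\le N$ outside the half-discs of radius $\frac14$ around the integers, so $e(s)\le N$. Inside the half-disc at the origin, $w_s\le W(\cdot/s)+N$. Suppose $N/s^\kappa\to\infty$ along a sequence $s\to0$. Then $w_s/N$ subconverges on $\{\frac18<|y|<\frac12\}$ to a $p$-harmonic function that vanishes on the flat boundary and attains the interior maximum $1$. This is impossible. ∎

### 4.2 Iterated mixtures

**Definition 4.2.** A pair $(s,e)\in[0,1]^2$ is *admissible* if the following holds. Let $g$ be a step function with interface $\Sigma$. Let $G$ be a union of components of $\partial\Omega\setminus\Sigma$ on which $g=(1-e)c_0+ec_1$, and let $\sigma>0$. Then one can add interfaces inside $G$ and choose a union $E\subset G$ of the resulting components such that
$$\big||E|-s|G|\big|<\sigma,\qquad\|u_{g'}-u_g\|_{L^2(\Omega)}<\sigma.$$
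Here $g'$ equals $c_1$ on $E$, equals $c_0$ on the rest of $G$, and equals $g$ elsewhere.

Thus $s$ is the fraction of the area occupied by $c_1$, and $e$ is the fraction felt by the state.

**Lemma 4.3.** If $p\ne2$, every pair in $[0,1]^2$ is admissible.

*Proof.* *Step 1: $(s,e(s))$ is admissible.* Let $\phi$ be a Morse function on $\partial\Omega$, and let $G'$ be $G$ without the finitely many critical points of $\phi$. Choose $\chi_k\in C_c^\infty(G';[0,1])$ such that every compact subset of $G'$ eventually lies in $\{\chi_k=1\}$. Put
$$F_k=\cos(2\pi k\phi)-\cos(\pi s)-t_k(1-\chi_k),\qquad E_k=\{F_k>0\}.$$
By Sard's theorem we may take $t_k>2$ to be a regular value of $(\cos(2\pi k\phi)-\cos\pi s)/(1-\chi_k)$ on $\{\chi_k<1\}$. Then $0$ is a regular value of $F_k$, and $E_k\Subset G'$. On $\{\chi_k=1\}$, the set $E_k$ coincides with $\{k\phi\in Y_s\}$. Using $\phi$ as a local coordinate shows that $|E_k|\to s|G|$.

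Let $u_k$ be the corresponding states and let $c=(1-e(s))c_0+e(s)c_1$. A subsequence converges to a bounded function $\bar u$ that solves the equation. By (T2), $\bar u$ attains $g$ on $\partial\Omega\setminus(G\cup\Sigma)$. We show that it attains $c$ at each $\bar x\in G'$.

Let $\mathcal N\subset G'$ be a compact neighbourhood of $\bar x$. Consider blow-ups of $u_k$ at arbitrary points of $\mathcal N$, with length $1/k$ and amplitude $1$. By Lemma 4.1, each limit is $c_0+(c_1-c_0)w_s$ composed with a similarity whose factor is at least $\min_{\mathcal N}|\nabla\phi|$. So for each $\sigma>0$ there is $T$ such that, for large $k$,
$$|u_k(x-Tn(x)/k)-c|\le\sigma\qquad\text{for all }x\in\mathcal N.$$

The domains $\Omega_k=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>T/k\}$ have exterior tangent balls of a fixed radius $2r_1$. Put $x_k=\bar x-Tn(\bar x)/k$ and
$$\psi_k(x)=K\big(r_1^{-L}-|x-x_k-r_1n(\bar x)|^{-L}\big).$$
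Then $\psi_k\ge c'K|x-x_k|^2$ on $\Omega_k$. By (2.1), choosing first $L$ and then $K$ large gives $-\operatorname{div}A(\nabla\psi_k)\ge\|f\|_\infty$ in $\Omega_k$. For $K$ large, independently of $k$, we also have $|u_k-c|\le\sigma+\psi_k$ on $\partial\Omega_k$. By (T1) this holds in $\Omega_k$, and in the limit $|\bar u-c|\le\sigma+C|x-\bar x|$.

Thus $\bar u$ attains $c$ on $G'$. Theorem 2.3(b) gives $\bar u=u_g$, and the convergence holds in $L^2$ by boundedness.

*Step 2: composition.* The pairs $(0,0)$ and $(1,1)$ are admissible. The admissible set is closed, by Theorem 2.3(c). If $(s,e)$, $(s_0,e_0)$ and $(s_1,e_1)$ are admissible, then so is
$$\big((1-s)s_0+ss_1,\ (1-e)e_0+ee_1\big). \tag{4.1}$$
Indeed, first use $(s,e)$ to split $G$ into two parts carrying the values $(1-e_l)c_0+e_lc_1$, $l=0,1$. Then split these parts one after the other, using $(s_l,e_l)$.

*Step 3: iteration.* Since $p\ne2$, we have $\kappa(p,2)\neq1$. By Lemma 4.1 and Step 1, there is an admissible pair $(s,e)\in(0,1)^2$ with $s\ne e$. Let $\mathbb P_s$ and $\mathbb P_e$ be the Bernoulli product measures on $\{0,1\}^k$ with these parameters. Conditioning on the first coordinate and using (4.1), induction on $k$ shows that $(\mathbb P_s(Q),\mathbb P_e(Q))$ is admissible for every $Q\subset\{0,1\}^k$.

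By the law of large numbers, the two measures concentrate on disjoint sets as $k\to\infty$. Their largest atoms tend to zero. Taking $Q$ to be a union of suitable subsets of these two sets, we approximate any point of $[0,1]^2$. ∎

### 4.3 Main result on the relaxation

Let $\mathcal Eg$ denote the harmonic extension of $g\in L^\infty(\partial\Omega)$.

**Theorem 4.4.**

(a) Let $p\ne2$. For every $w\in\mathcal U$ and every measurable partition $(E_1,\dots,E_M)$ of $\partial\Omega$ there are regular designs $S^k$ with
$$u_{S^k}\to w\ \text{ in }L^2(\Omega),\qquad\mathbf 1_{S_i^k}\to\mathbf 1_{E_i}\ \text{ in }L^1(\partial\Omega)\quad(i=1,\dots,M).$$

(b) Let $p=2$. For every $g\in L^\infty(\partial\Omega)$ there is exactly one solution $u_g$ of the equation such that $u_g-\mathcal Eg$ tends to zero at $\partial\Omega$. For step functions it is the bounded solution. If $g_k\to g$ weakly-$*$, then $u_{g_k}\to u_g$ in $L^2(\Omega)$.

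*Proof.* ad (a): It suffices to treat $w=u_g$ with $g$ smooth. Cutting along finitely many regular level sets approximates $g$ uniformly by step functions with values in $[\min\alpha_i,\max\alpha_i]$. By Theorem 2.3(c), we may assume that $g$ is such a step function.

Add to its interface the boundaries of finitely many small geodesic balls whose closures are disjoint from each other and from the interface. By the density theorem and Vitali's covering theorem, this can be done so that the resulting components, with suitable labels in $\{1,\dots,M\}$, approximate $(E_1,\dots,E_M)$ in measure.

Let $G$ be a component with value $c$ and label $j$. There are $l$ and $e\in[0,1]$ with $c=(1-e)\alpha_j+e\alpha_l$. The pair $(0,e)$ is admissible. We can therefore fill $G$ with material $j$, except for an arbitrarily small set of material $l$, at an arbitrarily small change of the state. Treat the finitely many components successively. Deleting the interfaces without a jump leaves the required regular design.

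ad (b): Write $A(\xi)=a_\infty\xi+F(\xi)$, where $|F(\xi)|\le C(1+|\xi|^{1-\eta})$, and put $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$. For smooth $g$, rescaled interior estimates give $|\nabla u_g|\le C/\varrho$. Here and below, $C$ depends on $g$ only through a bound for $\|g\|_\infty$. We have
$$-a_\infty\Delta(u_g-\mathcal Eg)=f+\operatorname{div}F(\nabla u_g),\qquad|F(\nabla u_g)|\le C\varrho^{\eta-1}.$$
The Green function $\mathcal G$ of the Laplacian on a smooth domain obeys the classical bound
$$|\nabla_y\mathcal G(x,y)|\le C\min\{|x-y|^{1-d},\ \varrho(x)|x-y|^{-d}\}.$$
Also $\int_{\Omega\cap B_r(x)}\varrho^{\eta-1}\le Cr^{d+\eta-1}$ for $r\ge\varrho(x)/2$. Integrating over $B_{\varrho(x)/2}(x)$ and over the dyadic annuli outside it gives
$$|u_g-\mathcal Eg|\le C\varrho^\eta. \tag{4.2}$$

Approximate $g\in L^\infty$ weakly-$*$ by uniformly bounded smooth functions. A limit of their states satisfies (4.2), and (T1) gives uniqueness. For step functions this is the construction of Theorem 2.3(b). Finally, (4.2) passes to weak-$*$ limits of the data, which proves continuity. ∎

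**Corollary 4.5.** Let $p\ne2$. Every $L^1$-neighbourhood of every regular design contains a minimising sequence for $J$. For arbitrary material prices $\pi_1,\dots,\pi_M\in\mathbb R$,
$$\inf_{S\ \rm regular}\Big(J(S)+\sum_i\pi_i|S_i|\Big)=\min_{w\in\mathcal U}\|w-u_{\rm ref}\|_{L^2(\Omega)}^2+|\partial\Omega|\min_i\pi_i.$$

*Proof.* The inequality $\ge$ holds because $u_S\in\mathcal U$. For the rest, apply Theorem 4.4(a) to a minimiser $w$. Take as partition the given design for the first assertion, and the one using only a cheapest material for the second. ∎

## 5 Examples

**The Laplacian.** For $A(\xi)=\xi$ we have $c_\omega=|\omega|$, $V=\beta y_d+P_0$ and $m\equiv1$. Formula (3.18) reduces to that of [1] for fixed material values.

**Explicit exponents.** The known values of $\kappa$ listed in [8] give:

| Case | $\kappa$ | $\gamma$ |
|---|---|---|
| $p=2$ | $d-1$ | $d-1$ |
| $p=d$ | $1$ | $d/2$ |
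| $d=2$ | $\dfrac{3-p+2\sqrt{p^2-3p+3}}{3(p-1)}$ | $\dfrac{2\kappa}{1+\kappa}$ |

For $d=3$ and $A(\xi)=\sqrt{1+|\xi|^2}\,\xi$, the leading term is proportional to $|\omega_\varepsilon|^{3/4}|\alpha_j-\alpha_i|^{3/2}$.

**The $p$-Laplacian.** Scaling (3.2) gives $m(\beta)=|\beta|^{1-d/(1+\kappa)}\,m(\operatorname{sgn}\beta)$. An example of a nondegenerate state is the radial solution on a spherical shell, with $f=0$ and different materials on the two spheres.

**Saturating laws.** Let $p=2$ and $\mu=1$. The scaling is classical, but formal linearisation, which predicts $m=1$, can give the wrong constant. Suppose that $\beta=0$ and that $b\ge0$ is not identically zero.

A direct computation gives $D^2P_0\nabla P_0\cdot\nabla P_0>0$ in $H$. By (2.1), positive multiples of $P_0$ are subsolutions, and $P_0$ is not a solution. The dilation argument in Step 4 of the proof of Theorem 3.4 gives $V\ge P_0$. By the strong maximum principle and Hopf's lemma, $V\ge(1+\sigma)P_0$ on the unit hemisphere for some $\sigma>0$. By (T1), this also holds outside it. Hence $m(0)>1$.

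## 6 Conclusion

For smooth interfaces and nondegenerate states, we obtained the topological state derivative and the topological derivative of the quasi-linear Dirichlet control problem. The adjoint sign condition of the linear theory persists. For $p\neq2$, both the order in $\varepsilon$ and the dependence on the material contrast change. For the same exponents, material costs decouple from the state in the relaxation.

Our proof of (3.18) does not cover junctions of three or more materials in dimension $d\ge3$. For the degenerate $p$-Laplacian with critical points away from $x_0$, we proved the order $\varepsilon^\gamma$ of the state perturbation but not the existence of the limit. These two cases, and the simultaneous optimisation of the values $\alpha_i$, are left open.
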